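\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newenvironment{proof}[1][Proof]{\par\noindent\textsc{#1.}\ }{\qed}
\def\RR{\mathbb{R}}\def\CC{\mathbb{C}}\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}\def\TT{\mathbb{T}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\w{\mathbf{w}}
\def\bk{\mathbf{k}}\def\bm{\mathbf{m}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}
\def\bh{\mathbf{h}}\def\bb{\mathbf{b}}\def\bt{\mathbf{t}}
\def\one{\mathbf{1}}\def\zero{\mathbf{0}}
\def\N{\mathcal{N}}\def\R{\mathcal{R}}
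\def\ls{\lesssim}\def\gs{\gtrsim}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\spec}{spec}

\title{Best possible approximation by periodic generalized translation networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Generalized translation networks $\sum_{j=1}^M w_jG(A_j\x-\y_j)$ on the torus $\TT^q$, with a periodic activation function $G$ of $d$ variables and integer matrices $A_j$, are a basic example of networks with non-symmetric kernels.
The known estimates for target functions of smoothness $\gamma$ are no better than $M^{-\gamma/q}$, whatever the value of $d$.
We prove that for $d<q$, the best order available with any activation function is exactly $M^{-\gamma(q-1)/(q(q-d))}$, in every $L^p$ norm.
One activation function, of any prescribed finite smoothness, attains this order for all $\gamma$.
For $d=q\ge2$, a fixed number of neurons can approximate every continuous function. This is possible with some $G\in C^s$ for each finite $s$, but with no $G\in C^\infty$.
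If $d\ge2$ and the entries of the matrices grow only polynomially in $M$, then $d$ must be replaced by $d-1$ in the optimal exponent.
If, in addition, the matrices must have full rank, the exponent falls to $\gamma/q$.
\end{abstract}

\section{Introduction}
Section~\ref{sec:genintro} describes the problem, the earlier work, and our results.
Section~\ref{sec:techintro} explains the main ideas in an example, and Section~\ref{sec:outline} gives the plan of the paper.

\subsection{General introduction}\label{sec:genintro}
A basic question in the theory of shallow networks is how much one gains by making the individual neurons more powerful.
Generalized translation networks, introduced by Mhaskar and Micchelli \cite{MM}, are a natural setting for this question.
In the periodic case they have the form
\begin{equation}\label{eq:gtn}
\x\mapsto\sum_{j=1}^M w_jG(A_j\x-\y_j),\qquad \x\in\TT^q=\RR^q/(2\pi\ZZ)^q,
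\end{equation}
where $G\in C(\TT^d)$, $w_j\in\RR$, $\y_j\in\TT^d$, and the $A_j$ are $d\times q$ integer matrices.
The choice $d=1$ gives neural networks, and the choice $d=q$, $A_j=I$ gives approximation by translates.

Mhaskar \cite{Mh} returned to these networks in his theory of non-symmetric kernels.
Let $G$ be H\"older continuous, with a nonzero Fourier coefficient at $\one=(1,\dots,1)$.
By \cite[Theorem~3.5]{Mh}, functions of smoothness $\gamma<q/2$ can then be approximated within $O((\log M/M)^{\gamma/q})$, and the matrices in the proof have entries $O(M^{1/q})$.
Unlike \cite{MM}, that theorem allows matrices of deficient rank \cite[Remark~3.4]{Mh}.
Its estimate does not involve $d$, and no lower bound accompanies it.
We ask how far the estimate can be improved by the best choice of $G$, and whether the freedom in the rank has any effect.

The corresponding problem on the Euclidean ball, with real matrices and $G$ defined on $\RR^d$, has been solved.
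Maiorov \cite{Ma99} found the order $M^{-\gamma/(q-1)}$ for sums of $M$ ridge functions, and Maiorov and Pinkus \cite{MP} attained it with a single activation function.
Geuchen, Salanevich, Schavemaker, and Voigtlaender \cite{GSSV} proved that the optimal order for general $d<q$ is $M^{-\gamma/(q-d)}$, and that it is attained with an infinitely differentiable $G$.
This is the closest result to ours.
On the torus, lower bounds valid for every $G$ are known for approximation by translates \cite{Ma05,DH}; there the exponent $\gamma/q$ cannot be improved.
We know of no earlier determination of the optimal order for \eqref{eq:gtn} with $d\ge2$.

The periodic answer differs from both of these. Put
\begin{equation}\label{eq:theta}
\theta_r=\frac{q-1}{q(q-r)},\qquad r=1,\dots,q-1,
\end{equation}
so that $1/q=\theta_1<\theta_2<\dots<\theta_{q-1}$.
Our results are the following.
\begin{itemize}
\item For $d<q$, the optimal order is $M^{-\gamma\theta_d}$, without logarithmic factors.
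The lower bound holds for one target function and all $M$, even if every neuron has its own activation function.
The upper bound holds for one $G\in C^s$, where $s$ is any given integer.
Both extend to derivatives.
\item For $d=q\ge2$, there is $G\in C^s$ for which networks with $2s+3$ neurons are dense in $C^s(\TT^q)$.
For $G\in C^\infty$, networks of a fixed size are never dense, even in $L^1$.
Nevertheless, entire activation functions need to lose only an arbitrarily slowly growing factor in the number of neurons.
\item For $d\ge3$ and matrices of the size used in \cite{Mh}, the optimal order is exactly $M^{-\gamma\theta_{d-1}}$.
With such matrices of full rank, the optimal exponent is only $\gamma/q$.
Thus the removal of the rank condition in \cite{Mh} increases the power of the networks by a power of $M$.
\end{itemize}

\subsection{Technical introduction}\label{sec:techintro}
Take $q=3$ and $d=2$.
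A function of smoothness $\gamma$ lies within $O(n^{-\gamma})$ of a trigonometric polynomial of order $n$.
Spending one neuron on each of its roughly $n^3$ frequencies gives the order $M^{-\gamma/3}$.
However, the frequencies of $G(A\x-\y)$ may fill a plane through the origin.
By the pigeonhole principle, every $\bk\in\ZZ^3$ of length at most $n$ is orthogonal to a nonzero integer vector of length $O(\sqrt n)$.
Hence $O(n^{3/2})$ planes contain all the frequencies.
This suggests the order $M^{-2\gamma/3}$, between $M^{-\gamma/3}$ and the Euclidean order $M^{-\gamma}$.

In general, the number of $r$-dimensional subspaces needed to cover the lattice points of a ball of radius $n$ has the order $n^{1/\theta_r}$.
This is due to B\'ar\'any, Harcos, Pach, and Tardos \cite{BHPT} for hyperplanes.
For general $r$, the upper bound is due to Balko, Cibulka, and Valtr \cite{BCV}, and the sharp lower bound to Sudakov and Tomon \cite{ST}.
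We combine a construction from \cite{ST} with a volume argument to obtain lower bounds for approximation.

For the upper bound, a bounded number of neurons must imitate an \emph{arbitrary} function of $d$ variables.
On $\RR^d$ one places a dense sequence of functions on disjoint cubes and selects a cube by a translation; this idea goes back to \cite{MP}.
It fails on $\TT^d$, where the translates of $G$ form a compact set.
We use the non-compact group $SL_d(\ZZ)$ instead, and take
$$
G(\bu)=\sum_j\epsilon_jQ_j(U_j\bu),
$$
with rapidly growing shears $U_j$ and rapidly decreasing $\epsilon_j$.
A finite difference with step comparable to $\|U_j\|^{-1}$ nearly annihilates the terms before the $j$-th, and the later terms are negligible.
The substitution $\bu\mapsto U_j^{-1}\bu$ then brings the $j$-th term back to low frequencies.
The order of the difference must exceed the smoothness of $G$.
A theorem of Malgrange will show that for $G\in C^\infty$, no other device can replace this one.

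A matrix with a zero row offers a cheaper way to select a function.
The corresponding coordinate of $\y$ picks a slice of $G$, and the slices can be arbitrary functions of $d-1$ variables, up to scaling.
For $2\le d<q$, the optimal exponents are therefore $\gamma$ times the following numbers.
\begin{center}
\begin{tabular}{l|c|c}
Matrices & General $q,d$ & $q=5$, $d=4$\\ \hline
integer, polynomially bounded, full rank & $1/q$ & $1/5$\\
integer, polynomially bounded & $\theta_{d-1}$ & $2/5$\\
integer & $\theta_d$ & $4/5$\\
real, on the Euclidean ball \cite{GSSV} & $1/(q-d)$ & $1$
\end{tabular}
\end{center}

\subsection{Outline of the paper}\label{sec:outline}
Section~\ref{sec:background} fixes the notation.
Section~\ref{sec:main} states the results for unrestricted matrices, and Section~\ref{sec:bounded} those for matrices with bounded entries.
All proofs are in Section~\ref{sec:proofs}.
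Section~\ref{sec:conclusions} summarizes the results and the remaining questions, and is followed by a list of symbols.

\section{Networks on the torus}\label{sec:background}

\subsection{Basic concepts}
Throughout, $q\ge2$ and $1\le d\le q$ are integers.
Target functions and activation functions are real valued, so that nothing would be gained by allowing complex coefficients in \eqref{eq:gtn}.
The $\ell^p$ norm of a vector is $|\cdot|_p$.
Each torus carries its normalized Lebesgue measure $\mu^*$, and $\|\cdot\|_p$ is the norm of $L^p(\mu^*)$.
We write
$$
\hat f(\bk)=\int f(\x)e^{-i\bk\cdot\x}\,d\mu^*(\x),\qquad \spec f=\{\bk:\hat f(\bk)\ne0\}.
$$
For an integer $a\ge0$, let $\|f\|_{p,a}$ be the largest of the $L^p$ norms of the distributional derivatives of $f$ of order at most $a$.
It is $\infty$ if one of them is not in $L^p$.
The space $C^s$ has the norm $\|\cdot\|_{\infty,s}$, and $C^s_0$ is its subspace of functions with mean zero.
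The letters $a$, $s$, $n$, and $M$ always denote integers.

\medskip
\noindent\textbf{The constant convention.}
\emph{The letters $c,c_0,c_1,\dots$ denote positive constants which, unless stated otherwise, depend only on $q,d,\gamma,a,s$. We write $X\ls Y$ or $Y\gs X$ for $X\le cY$, and $X\sim Y$ if both $X\ls Y$ and $X\gs Y$. In particular, the constants in our lower bounds do not depend on $G$.}

\subsection{Degree of approximation and smoothness classes}
Let $\Pi_n$ be the space of real trigonometric polynomials on $\TT^q$ with frequencies $|\bk|_2<n$, and let $E_{p;n}(f)=\min_{P\in\Pi_n}\|f-P\|_p$.
As in \cite{Mh}, for $\gamma>0$ and $1\le p\le\infty$, the Sobolev class $W_{p;\gamma}$ is defined by the norm
$$
\|f\|_{W_{p;\gamma}}=\|f\|_p+\sup_{j\ge0}2^{j\gamma}E_{p;2^j}(f).
$$
For $f\in W_{p;\gamma}$ and $n\ge1$, there is $P\in\Pi_n$ such that
\begin{equation}\label{eq:jackson}
\|P\|_p\le2\|f\|_p,\qquad \|f-P\|_{p,a}\ls n^{-(\gamma-a)}\|f\|_{W_{p;\gamma}},\quad 0\le a<\gamma.
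\end{equation}
Indeed, let $P_j$ be a best approximation from $\Pi_{2^j}$, take $P=P_j$ with $2^j\le n<2^{j+1}$, and apply Bernstein's inequality to the terms of $f-P_j=\sum_{l\ge j}(P_{l+1}-P_l)$.
In the same way, $\|f\|_{p,a}\ls\|f\|_{W_{p;\gamma}}$ for $a<\gamma$.

\subsection{Generalized translation networks}
\begin{definition}
Let $G\in C(\TT^d)$. We call $G$ \textbf{admissible} if $\hat G(\one)\ne0$.
The set of all networks \eqref{eq:gtn} is $\N_M(G)$.
Those whose matrices have entries of modulus at most $H$ form $\N_{M,H}(G)$.
A star, as in $\N^*_M(G)$ and $\N^*_{M,H}(G)$, means that all the matrices have rank $d$.
Finally, $\R_{M,r}$ is the set of sums of $M$ integrable functions on $\TT^q$, each having its spectrum in a linear subspace of dimension at most $r$.
\end{definition}
Approximating $G$ uniformly by its Fej\'er means, we see that the spectrum of a neuron $g(\x)=G(A\x-\y)$ lies in $A^T\ZZ^d$.
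In particular, $\N_M(G)\subseteq\R_{M,d}$.
If $A$ has rank $d$, then
\begin{equation}\label{eq:neuron}
\hat g(A^T\bm)=\hat G(\bm)e^{-i\bm\cdot\y},\qquad\bm\in\ZZ^d.
\end{equation}

\begin{example}\label{ex:cos}{\rm
Let $G(\bu)=1+\cos(\one\cdot\bu)$, and let $\bk\in\ZZ^q$ have $k_l\ne0$.
Let $d-1$ rows of $A$ be distinct coordinate vectors other than the $l$-th, and choose the last row so that the rows add up to $\bk$.
Then $A$ has rank $d$, and $G(A\x-\y)=1+\cos(\bk\cdot\x-\one\cdot\y)$.
Two such neurons with phases differing by $\pi$ produce both the cosine and the constant.
Hence $\Pi_n\subseteq\N^*_{M,n+1}(G)$ with $M\ls n^q$.
By \eqref{eq:jackson}, the order $M^{-(\gamma-a)/q}$ in $\|\cdot\|_{p,a}$ is attained with matrices of full rank and entries $\ls M^{1/q}$.}
\end{example}

\section{Main results}\label{sec:main}
Our first theorem determines the optimal order when $d<q$.

\begin{theorem}\label{thm:main}
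Let $1\le d<q$.

\noindent{\rm(a)} For every $\gamma>0$, there exists $f$ with $\|f\|_{W_{\infty;\gamma}}\le1$ such that
\begin{equation}\label{eq:mainlower}
\|f-g\|_{1,a}\gs M^{-(\gamma-a)\theta_d},\qquad g\in\R_{M,d},\quad M\ge1,\quad0\le a<\gamma.
\end{equation}
{\rm(b)} For every $s\ge0$, there exists an admissible $G\in C^s(\TT^d)$ with the following property.
If $\gamma>0$, $1\le p\le\infty$, $f\in W_{p;\gamma}$, and $M\ge1$, then some $g\in\N^*_M(G)$ satisfies
\begin{equation}\label{eq:mainupper}
\|f-g\|_{p,a}\ls M^{-(\gamma-a)\theta_d}\|f\|_{W_{p;\gamma}},\qquad0\le a\le s,\quad a<\gamma.
\end{equation}
\end{theorem}

The lower bound uses the strongest norm for the smoothness and the weakest for the error. Therefore we have the following.

\begin{cor}
For $1\le d<q$, $\gamma>0$, and $1\le p_1\le p\le\infty$,
$$
\inf_{G\in C(\TT^d)}\ \sup_{\|f\|_{W_{p;\gamma}}\le1}\ \inf_{g\in\N_M(G)}\|f-g\|_{p_1}\sim M^{-\frac{\gamma(q-1)}{q(q-d)}}.
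$$
\end{cor}

\begin{remark}{\rm
For $d=1$ and $\gamma<q/2$, the estimate $(\log M/M)^{\gamma/q}$ of \cite{Mh} is thus sharp up to the logarithm, for every $G$ to which it applies.
For $d\ge2$, it can be improved by a power of $M$ with an activation function that satisfies the hypotheses of \cite{Mh}.
The best exponent is $1-1/q$ times the Euclidean exponent of \cite{GSSV}.}
\end{remark}

When $d=q$, the answer depends on whether $G$ has finite or infinite smoothness.

\begin{theorem}\label{thm:fixed}
Let $d=q\ge2$.

\noindent{\rm(a)} For every $s\ge0$, there exists an admissible $G\in C^s(\TT^q)$ such that the networks with $2s+3$ neurons and matrices in $SL_q(\ZZ)$ are dense in $C^s(\TT^q)$.

\noindent{\rm(b)} Let $G\in C^\infty(\TT^q)$, $M\ge1$, and let $f$ belong to the $L^1$ closure of $\N_M(G)$.
Then there is a finite union $T$ of proper linear subspaces such that
\begin{equation}\label{eq:wiener}
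\sum_{\bk\in\ZZ^q\setminus T}|\hat f(\bk)|<\infty.
\end{equation}
In particular, the continuous function
\begin{equation}\label{eq:badf}
f(\x)=\prod_{l=1}^q\ \sum_{k=2}^\infty\frac{\sin kx_l}{k\log k}
\end{equation}
is at a positive $L^1$ distance from $\N_M(G)$ for every $G\in C^\infty(\TT^q)$ and every $M$.
\end{theorem}

The next theorem shows that the cost of infinite smoothness can be made to grow as slowly as we please.

\begin{theorem}\label{thm:entire}
Let $2\le d\le q$, and let $\omega(n)\ge1$ tend to infinity.
There exists an admissible $G$ on $\TT^d$, extending to an entire function on $\CC^d$, with the following property.
If $\gamma>0$, $1\le p\le\infty$, $f\in W_{p;\gamma}$, and $n\ge1$, then there is $g\in\N_M(G)$ with
$$
M\ls\omega(n)\,n^{q(q-d)/(q-1)},\qquad\|f-g\|_p\ls n^{-\gamma}\|f\|_{W_{p;\gamma}}.
$$
\end{theorem}

\section{Networks with bounded matrices}\label{sec:bounded}
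We now bound the entries of the matrices. The coefficients $w_j$ and the translations $\y_j$ remain unrestricted.

\begin{theorem}\label{thm:bounded}
Let $2\le d\le q$.

\noindent{\rm(a)} For every $G\in C(\TT^d)$ and $\gamma>0$, there exists $f$ with $\|f\|_{W_{\infty;\gamma}}\le1$ such that for all $M,H\ge1$ and $0\le a<\gamma$,
\begin{align}
\|f-g\|_{1,a}&\gs\Big(M^{\theta_{d-1}}+\big(M\log(2MH)\big)^{1/q}\Big)^{-(\gamma-a)},&& g\in\N_{M,H}(G),\label{eq:boundedlower}\\
\|f-g\|_{1,a}&\gs\big(M\log(2MH)\big)^{-(\gamma-a)/q},&& g\in\N^*_{M,H}(G).\label{eq:fullranklower}
\end{align}
{\rm(b)} There exist $c_1=c_1(q)$ and an admissible $G\in C^\infty(\TT^d)$ with the following property.
If $\gamma>0$, $1\le p\le\infty$, $f\in W_{p;\gamma}$, $M\ge1$, and $H\ge c_1M^{1/q}$, then some $g\in\N_{M,H}(G)$ satisfies
$$
\|f-g\|_{p,a}\ls M^{-(\gamma-a)\theta_{d-1}}\|f\|_{W_{p;\gamma}},\qquad0\le a<\gamma.
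$$
\end{theorem}

Since $q\theta_{d-1}=1+(d-2)/(q-d+1)$, the two parts match for a wide range of $H$.

\begin{cor}
Let $3\le d\le q$, $\gamma>0$, and $1\le p_1\le p\le\infty$. If $c_1M^{1/q}\le H\le\exp\big(M^{(d-2)/(q-d+1)}\big)$, then
$$
\inf_{G\in C(\TT^d)}\ \sup_{\|f\|_{W_{p;\gamma}}\le1}\ \inf_{g\in\N_{M,H}(G)}\|f-g\|_{p_1}\sim M^{-\frac{\gamma(q-1)}{q(q-d+1)}}.
$$
\end{cor}

\begin{remark}\label{rem:gap}{\rm
Suppose that $H$ lies between a large multiple of $M^{1/q}$ and a fixed power of $M$.
If the matrices must have full rank, or if $d=2$, then Theorem~\ref{thm:bounded} and Example~\ref{ex:cos} place the optimal order between $(M\log M)^{-\gamma/q}$ and $M^{-\gamma/q}$.
In these cases we determine the exponent, but not the logarithmic factor.}
\end{remark}

\begin{remark}{\rm
Very large matrices are unavoidable in Theorem~\ref{thm:main}(b).
For $2\le d<q$, the estimate \eqref{eq:boundedlower} shows that the order $M^{-\gamma\theta_d}$ requires $\log H\gs M^{(d-1)/(q-d)}$ for large $M$, whatever the activation function.}
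\end{remark}

\section{Proofs}\label{sec:proofs}
We first prove two lemmas on lattice points.
The lower bounds follow in Section~\ref{sec:lower}, and the constructions of activation functions in Section~\ref{sec:upper}.
Theorem~\ref{thm:fixed}(b) is proved in Section~\ref{sec:smooth}, independently of the rest.

The \emph{height} $\mathfrak h(V)$ of a rational subspace $V\subseteq\RR^q$ is the covolume of $V\cap\ZZ^q$ in $V$.
We use Minkowski's two theorems, and the fact that a lattice has a basis for which the product of the lengths is $\ls$ the covolume \cite{Ca}.
We also need the following published results.

\begin{prop}\label{prop:tools}
{\rm(a) (Schmidt \cite{Sc})} We have $\mathfrak h(V)=\mathfrak h(V^\perp)$. For $1\le r<q$ and $X\ge1$, the number of $r$-dimensional rational subspaces of $\RR^q$ with height at most $X$ is $\ls X^q$.

\noindent{\rm(b) (Warren \cite{Wa}; see \cite{GJ} for this form)} Let $\ell\ge m\ge1$ and $D\ge1$. A list of $\ell$ real polynomials of degree at most $D$ on $\RR^m$ takes at most $(8eD\ell/m)^m$ sign patterns in $\{-1,0,1\}^\ell$.

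\noindent{\rm(c) (Malgrange \cite[Chapter~VI]{Mal})} An ideal of the Fr\'echet algebra $C^\infty(\RR^m)$ generated by finitely many real analytic functions is closed.
\end{prop}

\subsection{Lattice points and subspaces}
The covering in the first lemma is the one whose size was estimated in \cite{BCV}.
We include a proof because we also need to bound the entries.

\begin{lemma}\label{lem:cover}
Let $1\le r<q$ and $n\ge1$.
There exist $J\ls n^{1/\theta_r}$ integer $r\times q$ matrices $B_1,\dots,B_J$ of rank $r$, with entries $\ls n^{1/(q\theta_r)}$, such that every $P\in\Pi_n$ has the form
\begin{equation}\label{eq:pieces}
P(\x)=\sum_{j=1}^JP^{(j)}(B_j\x).
\end{equation}
Here the $P^{(j)}$ are real trigonometric polynomials on $\TT^r$. They depend linearly on $P$, and have mean zero if $P$ does.
\end{lemma}
\begin{proof}
Let $\bk\in\ZZ^q$, $0<|\bk|_2\le n$.
The lattice $\bk^\perp\cap\ZZ^q$ has covolume at most $n$.
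By Minkowski's second theorem, it contains independent vectors $\bv_1,\dots,\bv_{q-1}$, ordered by increasing length, with $\prod_l|\bv_l|_2\ls n$.
The $r$-dimensional subspace $V=\{\bv_1,\dots,\bv_{q-r}\}^\perp$ contains $\bk$, and
$$
\mathfrak h(V)=\mathfrak h(V^\perp)\le\prod_{l\le q-r}|\bv_l|_2\ls n^{(q-r)/(q-1)}=n^{1/(q\theta_r)}.
$$
By Proposition~\ref{prop:tools}(a), only $J\ls n^{1/\theta_r}$ subspaces $V_1,\dots,V_J$ arise in this way.
Take as rows of $B_j$ a basis of $V_j\cap\ZZ^q$ whose product of lengths is $\ls\mathfrak h(V_j)$.
Each length is at least $1$, so each is $\ls\mathfrak h(V_j)$.
Assign every pair of frequencies $\pm\bk$ to one subspace $V_j$ containing it.
Then $\bk=B_j^T\bm$ with $\bm\in\ZZ^r$, and $e^{i\bk\cdot\x}=e^{i\bm\cdot B_j\x}$.
Grouping the terms of $P$ gives \eqref{eq:pieces}.
\end{proof}

The second lemma shows that a small multiple of $n^{1/\theta_r}$ subspaces must miss a positive proportion of the lattice points.
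The reduction modulo a prime is taken from \cite[Section~4]{ST}.

\begin{lemma}\label{lem:evasive}
For $n\ge1$, there exists $\Omega_n\subseteq\{\bk\in\ZZ^q:n\le|\bk|_\infty\le6n\}$ with $|\Omega_n|\ge4n^q$ and the following property.
If $1\le r<q$, $n\ge c_2M^{\theta_r}$, and $g\in\R_{M,r}$, then $|\Omega_n\cap\spec g|\le n^q$.
\end{lemma}
\begin{proof}
Choose a prime $\wp$ between $(3n)^{q/(q-1)}$ and twice that number.
The preimage in $\ZZ^q$ of a line through the origin in $\mathbb F_\wp^q$ is a lattice of index $\wp^{q-1}$.
By Minkowski's first theorem, it contains $\bk\ne\zero$ with $|\bk|_\infty\le\wp^{(q-1)/q}\le6n$.
Since $|\bk|_\infty<\wp$, the reduction of $\bk$ spans the line.
Choosing one such point for each line gives at least $\wp^{q-1}\ge(3n)^q$ distinct points.
Discard those with $|\bk|_\infty<n$.
At least $(3^q-2^q)n^q\ge4n^q$ remain, and they form $\Omega_n$.

If $\dim V\le r$, then $V\cap\ZZ^q$ has at most $r$ generators, so its reduction contains at most $2\wp^{r-1}$ lines.
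Hence $|\Omega_n\cap V|\ls n^{q(r-1)/(q-1)}=n^{q}n^{-1/\theta_r}$.
Thus $M$ such subspaces contain at most $n^q$ points of $\Omega_n$ if $c_2$ is large enough.
\end{proof}

\subsection{The lower bounds}\label{sec:lower}
It is convenient to use real Fourier coefficients. Let $\cas t=\cos t+\sin t$, and put
$$
F^\#(\bk)=\int F(\x)\cas(\bk\cdot\x)\,d\mu^*(\x)=\operatorname{Re}\hat F(\bk)-\operatorname{Im}\hat F(\bk).
$$
In this subsection, $N=(13n)^q$.
We call a polynomial map $\Psi=(\Psi_\bk)_{\bk\in\Omega_n}:\RR^m\to\RR^{\Omega_n}$ \emph{$n$-simple} if its components have degree at most $D$, where $D\ge1$ and $m\log(DN)\le N$.

The next lemma combines a volume argument, of the kind used for $m$-term approximation by Kashin and Temlyakov \cite{KT}, with the counting of sign patterns used by Maiorov \cite{Ma99,Ma05}.

\begin{lemma}\label{lem:hard}
Let $n\ge n_0(q)$, and let $\mathcal P$ be a family of at most $e^N$ maps, each $n$-simple.
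There exists a real trigonometric polynomial $P$ with
$$
\|P\|_\infty\ls1,\qquad\spec P\subseteq\{n/2<|\bk|_\infty<7n\},
$$
and the following property.
Suppose that $F\in L^1$, and that for some $\Psi\in\mathcal P$ and some $\bt$,
\begin{equation}\label{eq:agree}
F^\#(\bk)=P^\#(\bk)-\Psi_\bk(\bt)\quad\text{for all but at most $n^q$ points }\bk\in\Omega_n.
\end{equation}
Then $\|F\|_{1,a}\gs n^a$ for every $a\ge0$.
\end{lemma}
\begin{proof}
\emph{Step 1: discretization.}
Let $\mathcal Z\subset\TT^q$ be the grid of $N$ points with coordinates in $(2\pi/(13n))\ZZ$.
The average over $\mathcal Z$ integrates $e^{i\bk\cdot\x}$ exactly when $|\bk|_\infty<13n$.
Hence the vectors
$$
v_\bk=N^{-1/2}\big(\cas(\bk\cdot\z)\big)_{\z\in\mathcal Z},\qquad\bk\in\Omega_n,
$$
are orthonormal in $\RR^N$.
For $\psi\in C_c^\infty(\RR^q)$, let $K_\psi(\x)=\sum_\bk\psi(\bk/n)e^{i\bk\cdot\x}$.
Poisson summation gives $|K_\psi(\x)|\le c(\psi)n^q(1+n|\x|_2)^{-q-1}$ on $[-\pi,\pi]^q$, and therefore
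\begin{equation}\label{eq:kernel}
\sup_\x\frac1N\sum_{\z\in\mathcal Z}|K_\psi(\z-\x)|\le c(\psi).
\end{equation}
Fix a real, even, smooth function $\chi$ which equals $1$ on $\{1\le|\bt|_\infty\le6\}$ and is supported in $\{1/2<|\bt|_\infty<7\}$.
For $\xi\in[-1,1]^N$ and $F\in L^1$, define
$$
P_\xi(\x)=\frac1N\sum_{\z\in\mathcal Z}\xi_\z K_\chi(\x-\z),\qquad u(F)=\big((K_\chi*F)(\z)\big)_{\z\in\mathcal Z}.
$$
Then $P_\xi$ has the required spectrum, and $\|P_\xi\|_\infty\ls1$. Moreover,
\begin{equation}\label{eq:coords}
\langle\xi,v_\bk\rangle=\sqrt N\,P_\xi^\#(\bk),\qquad\langle u(F),v_\bk\rangle=\sqrt N\,F^\#(\bk),\qquad\bk\in\Omega_n,
\end{equation}
where the second identity uses the exactness of the quadrature.
With $\chi_j(\bt)=(-it_j)^a\chi(\bt)/\sum_lt_l^{2a}$, we have $K_\chi*F=n^{-a}\sum_{j=1}^qK_{\chi_j}*\partial_j^aF$.
So \eqref{eq:kernel} gives
\begin{equation}\label{eq:mz}
|u(F)|_1\ls Nn^{-a}\|F\|_{1,a}.
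\end{equation}

Let $\delta\in(0,1)$ be a constant depending only on $q$, to be chosen below.
Call $\xi\in[-1,1]^N$ \emph{bad} if there are $\Psi\in\mathcal P$, $\bt$, and $u\in\RR^N$ with $|u|_1\le\delta N$, such that
$$
\langle\xi,v_\bk\rangle=\sqrt N\,\Psi_\bk(\bt)+\langle u,v_\bk\rangle
$$
for all but at most $n^q$ points $\bk\in\Omega_n$.
If $\xi$ is not bad and $P=P_\xi$, then \eqref{eq:agree} and \eqref{eq:coords} force $|u(F)|_1>\delta N$, and \eqref{eq:mz} gives the assertion.
It remains to show that the bad points do not fill the cube.

\emph{Step 2: covering the bad points.}
Let $\xi$ be bad.
Round each coordinate of $u$ towards zero to a multiple of $\delta$, and call the result $u'$.
Then $|u-u'|_2\le\delta\sqrt N$.
The vector $u'/\delta$ has integer coordinates and $\ell^1$ norm at most $N$, so there are at most $2^N\binom{2N}{N}\le8^N$ possibilities for $u'$.

Put $\beta=13^{q/2}$, so that $N/\beta^2=n^q$.
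By Bessel's inequality, each of the conditions $|\langle\xi,v_\bk\rangle|>\beta$ and $|\langle u-u',v_\bk\rangle|>\beta\delta$ holds for at most $n^q$ points $\bk$.
Write $\rho_\bk=\sqrt N\,\Psi_\bk+\langle u',v_\bk\rangle$.
Since $|\Omega_n|\ge4n^q$, there is $E\subseteq\Omega_n$ with $|E|=n^q$ such that
$$
|\langle\xi,v_\bk\rangle-\rho_\bk(\bt)|\le\beta\delta,\qquad|\rho_\bk(\bt)|\le2\beta,\qquad\bk\in E.
$$
With $j_\bk=\lfloor\rho_\bk(\bt)/\delta\rfloor$, it follows that $\xi$ belongs to
\begin{equation}\label{eq:slab}
\big\{\zeta\in[-1,1]^N:\ |\langle\zeta,v_\bk\rangle-\delta j_\bk|\le2\beta\delta\ \text{ for all }\bk\in E\big\}.
\end{equation}

Fix $\Psi$, $u'$, and $E$.
The vector $(j_\bk)_{\bk\in E}$ is determined by the signs at $\bt$ of the polynomials $\rho_\bk-j\delta$, where $\bk\in E$ and $|j|\le2\beta/\delta+1$.
If $n_0$ is large in terms of $\delta$, there are at most $N^2$ of these, and by repetition we may assume exactly $N^2$.
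Proposition~\ref{prop:tools}(b) bounds the number of vectors $(j_\bk)$ by
$$
(8eDN^2)^m\le(DN)^{3m}\le e^{3N}.
$$
There are at most $e^N$ choices of $\Psi$, $8^N$ of $u'$, and $2^N$ of $E$.
So at most $(16e^4)^N$ sets \eqref{eq:slab} cover all the bad points.

\emph{Step 3: volume.}
The probability density $\exp(-\pi|\zeta|_2^2)$ is at least $e^{-\pi N}$ on the cube.
Under this density the variables $\langle\zeta,v_\bk\rangle$ are independent, with densities at most $1$.
Hence each set \eqref{eq:slab} has volume at most $e^{\pi N}(4\beta\delta)^{N/\beta^2}$.
Choose $\delta$ so that $16e^{4+\pi}(4\beta\delta)^{1/\beta^2}\le1$.
Then the bad points lie in a set of volume at most $1$, whereas the cube has volume $2^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $n$ run over the powers of $16$ with $n\ge n_0$.
Let $P_n$ be given by Lemma~\ref{lem:hard}, with $\mathcal P$ consisting of the zero map, and set
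\begin{equation}\label{eq:lacunary}
f=\sum_nn^{-\gamma}P_n.
\end{equation}
The tails of this series are geometric, so $\|f\|_{W_{\infty;\gamma}}\ls1$.
The ranges $n/2<|\bk|_\infty<7n$ are disjoint, so $f^\#=n^{-\gamma}P_n^\#$ on $\Omega_n$.

Given $g\in\R_{M,d}$, take the least such $n$ with $n\ge c_2M^{\theta_d}$.
By Lemma~\ref{lem:evasive}, the function $F=n^\gamma(f-g)$ satisfies \eqref{eq:agree}.
Thus $\|f-g\|_{1,a}\gs n^{a-\gamma}\sim M^{-(\gamma-a)\theta_d}$.
Since $\R_{M,d}$ is invariant under scalar multiplication, we may normalize $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(a)]
Fix $M'\ge1$ matrices $A_j$ of rank $d$, with entries of modulus at most $H$.
If $\bk\in\Omega_n$ and $\bk=A_j^T\bm$, then Cramer's rule, applied to an invertible $d\times d$ submatrix, gives $|\bm|_\infty\le6\,d!\,H^{d-1}n$.
Let $g$ be any network with these matrices.
By \eqref{eq:neuron},
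$$
\big(g^\#(\bk)\big)_{\bk\in\Omega_n}=\Psi(\bt),
$$
where $\bt\in\RR^{(2d+1)M'}$ lists the $w_j$ and the sines and cosines of the coordinates of the $\y_j$.
The polynomial map $\Psi$ depends only on $G$, $n$, and the matrices, and has degree $\ls H^{d-1}n$.

Let $\mathcal P_n$ consist of the zero map and all the maps arising in this way from pairs $(M',H)$ with
\begin{equation}\label{eq:budget}
M'\log(2nH)\le c_0n^q.
\end{equation}
If $c_0=c_0(q)$ is small, all these maps are $n$-simple.
There are at most $2c_0n^q$ values of $M'$.
For each of them, the number of tuples of matrices is at most $(2H+1)^{dqM'}\le\exp(2dqc_0n^q)$, where $H$ is the largest value permitted by \eqref{eq:budget}.
Thus $|\mathcal P_n|\le e^N$ if $c_0$ is small.
Define $f$ by \eqref{eq:lacunary}, now using the families $\mathcal P_n$ in Lemma~\ref{lem:hard}.

Let $g\in\N_{M,H}(G)$. Write $g=g_1+g_2$, where $g_2$ collects the neurons of rank $d$, so that $g_1\in\R_{M,d-1}$.
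Let $n$ be the least power of $16$ with
$$
n\ge c\Big(M^{\theta_{d-1}}+\big(M\log(2MH)\big)^{1/q}\Big),
$$
where $c$ is a large constant.
We have $M\log(2nH)\le M\log(2MH)+n$ and $q\ge2$, so \eqref{eq:budget} holds for all $M'\le M$.
Hence the coefficients of $n^\gamma g_2$ on $\Omega_n$ have the form $\Psi(\bt)$ with $\Psi\in\mathcal P_n$.
By Lemma~\ref{lem:evasive}, $g_1^\#$ vanishes at all but $n^q$ points of $\Omega_n$.
So $F=n^\gamma(f-g)$ satisfies \eqref{eq:agree}, and \eqref{eq:boundedlower} follows after normalizing $f$.
If $g\in\N^*_{M,H}(G)$, then $g_1=0$, and we may omit $M^{\theta_{d-1}}$ in the choice of $n$. This gives \eqref{eq:fullranklower}.
\end{proof}

\subsection{Construction of the activation functions}\label{sec:upper}
Let $\Delta_\bh F(\bu)=F(\bu+\bh)-F(\bu-\bh)$.
This operator multiplies $\hat F(\bm)$ by $2i\sin(\bm\cdot\bh)$.
The induction in the next lemma is the usual scheme for constructing universal elements (cf.\ \cite{GE}).
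The main point is the choice of the operators $\mathcal L_j$.

\begin{lemma}\label{lem:universal}
Let $d\ge2$ and $s\ge0$. There exists an admissible $G\in C^s(\TT^d)$ with $\hat G(\zero)\ne0$, such that the functions
$$
w\,(\Delta_\bh^{2s+1}G)\circ U,\qquad w\in\RR,\quad\bh\in\RR^d,\quad U\in SL_d(\ZZ),
$$
are dense in $C_0^s(\TT^d)$.
\end{lemma}
\begin{proof}
In this proof, $\|\cdot\|$ is the norm of $C^s$.
Let $P_1,P_2,\dots$ list the real trigonometric polynomials with mean zero and rational coefficients, each appearing infinitely often.
Put $F_0(\bu)=2+4\cos(\one\cdot\bu)$.
For $j\ge1$ we construct trigonometric polynomials $F_j$, and operators $\mathcal L_j$ of the form $F\mapsto w(\Delta_\bh^{2s+1}F)\circ U$, such that
\begin{equation}\label{eq:induction}
\mathcal L_jF_j=P_j,\qquad\|F_j\|\le2^{-j},\qquad\Big\|\mathcal L_j\sum_{l<j}F_l\Big\|\le2^{-j},\qquad\|\mathcal L_lF_j\|\le2^{-j}\quad(1\le l<j).
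\end{equation}

Suppose that the earlier steps are complete.
Choose $\bb\in\ZZ^d$ with $\bm\cdot\bb\ne0$ for all $\bm\in\spec P_j$.
Since $d\ge2$, there is a nonzero $\bv\in\ZZ^d$ orthogonal to $\bb$.
For a large integer $L$, put
\begin{equation}\label{eq:shear}
U=I+L\,\bb\bv^T,\qquad\bh=\frac{\bv}{L|\bv|_2^2}.
\end{equation}
Then $U\in SL_d(\ZZ)$, $U^{-1}=I-L\,\bb\bv^T$, and $U\bh=\bb+\bh$.
For $\bm\in\spec P_j$, the number $\bm\cdot\bb$ is a nonzero integer.
Hence $\sin(\bm\cdot U\bh)\to\sin(\bm\cdot\bb)\ne0$ as $L\to\infty$.
For large $L$ there is therefore a real polynomial $Q$, with the same spectrum as $P_j$, such that $\Delta_{U\bh}^{2s+1}Q=P_j$.
Its coefficients stay bounded as $L\to\infty$.
Define
$$
F_j=L^{-s-1/2}\,Q\circ U,\qquad\mathcal L_jF=L^{s+1/2}\,(\Delta_\bh^{2s+1}F)\circ U^{-1}.
$$
Since $\Delta_\bh(Q\circ U)=(\Delta_{U\bh}Q)\circ U$, we have $\mathcal L_jF_j=P_j$.

Composition with $U$ or $U^{-1}$ has norm $O(L^s)$ on $C^s$. Hence $\|F_j\|=O(L^{-1/2})$.
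For the fixed polynomial $F=\sum_{l<j}F_l$, we have $\|\Delta_\bh^{2s+1}F\|=O(L^{-2s-1})$, and so
$$
\|\mathcal L_jF\|=O\big(L^{s+1/2}\,L^s\,L^{-2s-1}\big)=O(L^{-1/2}).
$$
The earlier operators $\mathcal L_l$ are bounded on $C^s$ and do not depend on $L$.
Thus \eqref{eq:induction} holds if $L$ is large enough.

The series $G=\sum_{j\ge0}F_j$ converges in $C^s$.
Since $\|G-F_0\|_\infty\le1$, neither $\hat G(\zero)$ nor $\hat G(\one)$ vanishes.
By \eqref{eq:induction}, $\|\mathcal L_jG-P_j\|\le2^{1-j}$, which proves the density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Take $G$ from Lemma~\ref{lem:universal}.
For $f\in C^s$, the function $f-(\hat f(\zero)/\hat G(\zero))G$ lies in $C_0^s$.
It can be approximated by the functions in that lemma, each of which is a network with $2s+2$ neurons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For bounded $M$ we may take $g=0$, so let $M$ be large.
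The case $d=1$ follows from Example~\ref{ex:cos}.
For $d\ge2$, take $G$ from Theorem~\ref{thm:fixed}(a), applied on $\TT^d$.
Choose $n\sim M^{\theta_d}$ so that $(2s+3)J\le M$, where $J$ is given by Lemma~\ref{lem:cover} with $r=d$.
Take $P$ from \eqref{eq:jackson} and decompose it as in \eqref{eq:pieces}.
Each $P^{(j)}$ is a limit in $C^s(\TT^d)$ of networks with $2s+3$ neurons and matrices $U\in SL_d(\ZZ)$.
The matrices $UB_j$ have rank $d$.
Hence $P$ lies in the $C^s$ closure of $\N^*_M(G)$, and \eqref{eq:mainupper} follows from \eqref{eq:jackson}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(b)]
Here the idea of \cite{MP} applies directly.
Let $P_1,P_2,\dots$ list the real trigonometric polynomials on $\TT^{d-1}$ with rational coefficients.
Choose non-negative $\psi_0,\psi_1,\ldots\in C^\infty(\TT)$ with disjoint supports, and points $t_l$ with $\psi_l(t_l)=1$.
For $\bu=(\bu',t)\in\TT^{d-1}\times\TT$, let
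$$
G(\bu)=\epsilon_0\psi_0(t)\cos(\one\cdot\bu)+\sum_{l\ge1}\epsilon_l\psi_l(t)P_l(\bu').
$$
For $l\ge1$, take $\epsilon_l>0$ so small that the $l$-th term has $C^l$ norm at most $2^{-l}$. Then $G\in C^\infty$.
The first term contributes $\epsilon_0\hat\psi_0(0)/2$ to $\hat G(\one)$, so one of the choices $\epsilon_0\in\{0,1\}$ makes $G$ admissible.

Let $B$ be a $(d-1)\times q$ integer matrix. Let $A$ be $B$ with a zero row appended, and let $\y=(\zero,-t_l)$.
Then $G(A\x-\y)=\epsilon_lP_l(B\x)$.
For large $M$, apply Lemma~\ref{lem:cover} with $r=d-1$, choosing $n\sim M^{\theta_{d-1}}$ so that $J\le M$.
The entries of the $B_j$ are $\ls M^{1/q}$, and one neuron approximates each term of \eqref{eq:pieces} as closely as we wish.
So $\Pi_n$ lies in the closure of $\N_{M,H}(G)$ in every $C^a$, and \eqref{eq:jackson} completes the proof.
For bounded $M$, take $g=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entire}]
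\emph{Step 1: reduction to the approximation of one function.}
Write $F^\pm(\bu)=(F(\bu)\pm F(-\bu))/2$.
Let $\Phi$ be the function of Lemma~\ref{lem:universal} for $s=0$, with its mean subtracted.
The operators $F\mapsto w(\Delta_\bh F)\circ U$ interchange even and odd functions.
Hence networks on $\TT^d$ with two neurons and activation $\Phi^\pm$ approximate all mean zero polynomials of the opposite parity.

Fix $\bv\in\RR^d$ such that $\pi,v_1,\dots,v_d$ are linearly independent over $\QQ$.
Then $\sin(\bm\cdot\bv)\ne0$ for $\bm\ne\zero$.
Working one frequency at a time, we can write any mean zero polynomial as $Q_1(\bu)+Q_2(\bu-\bv)$, where $Q_1,Q_2$ have mean zero and the same prescribed parity.
Thus, for either of the activations $\Phi^\pm$, networks with four neurons are dense in $C_0^0(\TT^d)$.

Decompose $\Pi_n$ by Lemma~\ref{lem:cover} with $r=d$; if $d=q$, take $J=1$ and $B_1=I$.
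In both cases $J\ls n^{q(q-d)/(q-1)}$.
The pieces $P^{(j)}$ of the mean zero polynomials $P\in\Pi_n$ with $\|P\|_1\le4$ form a compact set $\mathcal K_n\subset C_0^0(\TT^d)$.
For each of the activations $\Phi^\pm$, finitely many networks with four neurons approximate all of $\mathcal K_n$ within $e^{-n}/2$.
Consequently there is $\eta_n>0$ with this property: if $F$ is uniformly within $\eta_n$ of $\Phi^+$ or of $\Phi^-$, then every element of $\mathcal K_n$ is within $e^{-n}$ of a network with four neurons and activation $F$.
We may assume that $\eta_n$ is non-increasing.

It now suffices to find an admissible entire $G$ such that, for every $n$, some network $F$ on $\TT^d$ with activation $G$ and at most $6\omega(n)$ neurons is within $\eta_n$ of $\Phi^+$ or $\Phi^-$.
Indeed, let $\|f\|_{W_{p;\gamma}}=1$ and take $P$ from \eqref{eq:jackson}.
Then $24\omega(n)J$ neurons approximate $P-\hat P(\zero)$ within $Je^{-n}\ls n^{-\gamma}$.
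One more neuron, with $A=0$, gives the constant.

\emph{Step 2: construction of $G$.}
We construct trigonometric polynomials $G_j$, even for even $j$ and odd for odd $j$.
Let $S_j$ be the union of the spectra of $G_0,\dots,G_j$.
Start with $G_0(\bu)=\cos(\one\cdot\bu)$, $S_{-1}=\emptyset$, and $n_1=1$.

At step $j\ge1$, let $\sigma$ be the sign of $(-1)^j$.
Choose $n_{j+1}>n_j$ so that $\omega(n)\ge|S_{j-1}|$ for all $n\ge n_{j+1}$, and put $\delta_j=\eta_{n_{j+1}}$.
Choose a mean zero polynomial $T_j$ of parity $\sigma$ with $\|T_j-\Phi^\sigma\|_\infty\le\delta_j/2$.
Choose a shear $U_j$ as in \eqref{eq:shear}, with $\bb$ not orthogonal to any frequency of $T_j$, and with $L$ so large that $\spec(T_j\circ U_j)$ is disjoint from $S_{j-1}$.

With $\bv$ as in Step 1, let $\mathcal D_j$ be the operator with Fourier multiplier
$$
\bm\mapsto\prod_{\bm'\in S_{j-2}}\big(\cos(\bm\cdot\bv)-\cos(\bm'\cdot\bv)\big).
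$$
It preserves parity, and is a real linear combination of at most $2|S_{j-2}|+1$ translations.
Its multiplier vanishes exactly on the symmetric set $S_{j-2}$.
For $\epsilon_j>0$, let $G_j$ be the polynomial with the same spectrum as $T_j\circ U_j$ such that $\mathcal D_jG_j=\epsilon_jT_j\circ U_j$.
Put
$$
\mathcal M_jF=\epsilon_j^{-1}(\mathcal D_jF^\sigma)\circ U_j^{-1}.
$$
Then $\mathcal M_jG_j=T_j$.
For $l<j$ we have $\mathcal M_jG_l=0$, because either $G_l$ has the opposite parity or $l\le j-2$.
Choose $\epsilon_j$ so small that $|G_j(\z)|\le2^{-j}$ whenever $|\operatorname{Im}\z|_2\le j$, and $\|\mathcal M_lG_j\|_\infty\le2^{-j}\delta_l$ for $1\le l<j$.

The sum $G=\sum_{j\ge0}G_j$ is entire, and $\hat G(\one)=1/2$.
Moreover, $\|\mathcal M_jG-T_j\|_\infty\le\delta_j/2$.
If $n_j\le n<n_{j+1}$, then $F=\mathcal M_jG$ is within $\delta_j\le\eta_n$ of $\Phi^\sigma$.
It is a network with at most $4|S_{j-2}|+2\le6\omega(n)$ neurons, as required.
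\end{proof}

\subsection{Infinitely differentiable activation functions}\label{sec:smooth}
The construction in Lemma~\ref{lem:universal} cancels the low frequencies of $G$ while keeping high ones.
The next lemma shows that this cannot happen for $G\in C^\infty$: finitely many Fourier coefficients of a combination of translates control all the others.
In this subsection, Fourier coefficients are extended by zero from $\ZZ^q$ to $\QQ^q$, and constants may depend on $G$ and the other fixed data.

\begin{lemma}\label{lem:division}
Let $G\in C^\infty(\TT^q)$, $R_1,\dots,R_L\in GL_q(\QQ)$, and $\emptyset\ne Y\subseteq\QQ^q$. For $\bm\in Y$, put
\begin{equation}\label{eq:pm}
p_\bm(\w,\y)=\sum_{l=1}^Lw_l\,\hat G(R_l^{-1}\bm)\exp\big(-i(R_l^{-1}\bm)\cdot\y_l\big),\qquad\w\in\RR^L,\quad\y\in(\RR^q)^L.
\end{equation}
There exist a non-empty finite set $S\subseteq Y$ and a summable function $\eta:Y\to[0,\infty)$ such that
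$$
|p_\bm(\w,\y)|\le\eta(\bm)\max_{\bm'\in S}|p_{\bm'}(\w,\y)|\qquad\text{for all $\bm\in Y$ and all $\w,\y$}.
$$
\end{lemma}
\begin{proof}
Only terms with $R_l^{-1}\bm\in\ZZ^q$ contribute to \eqref{eq:pm}.
Hence the real and imaginary parts of the $p_\bm$ belong to the real algebra generated by the $w_l$ and the sines and cosines of the coordinates of $\y$.
This algebra is Noetherian.
So the ideal generated by all these parts is generated by the parts $h_1,\dots,h_J$ of the $p_\bm$ with $\bm$ in a finite set $S$.

Let $\mathcal I$ be the ideal generated by $h_1,\dots,h_J$ in $C^\infty(\RR^{L+qL})$.
By Proposition~\ref{prop:tools}(c), it is a Fr\'echet space.
Therefore the continuous surjection $(\phi_j)\mapsto\sum_j\phi_jh_j$ from $C^\infty(\RR^{L+qL})^J$ onto $\mathcal I$ is open.
Let $K=[-1,1]^L\times[0,2\pi]^{qL}$.
The image of $\{(\phi_j):\max_j\sup_K|\phi_j|<1\}$ is then a neighborhood of $0$ in $\mathcal I$.
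By scaling, there are a closed ball $K'$, an integer $r$, and a constant $c$ such that
$$
|h|\le c\,\|h\|_{C^r(K')}\max_j|h_j|\quad\text{on }K,\qquad h\in\mathcal I.
$$
Apply this to the real and imaginary parts of $p_\bm$. We obtain the required inequality on $K$, with
$$
\eta(\bm)=c\sum_{l=1}^L|\hat G(R_l^{-1}\bm)|\big(1+|R_l^{-1}\bm|_2\big)^r.
$$
This function is summable because $G\in C^\infty$.
The inequality extends to all $(\w,\y)$ by homogeneity in $\w$ and periodicity in $\y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
We begin with an observation.
Let $V_\nu$ be a sequence of subspaces of a finite dimensional space over $\QQ$.
By a diagonal argument, we may pass to a subsequence along which each vector either lies in $V_\nu$ for all large $\nu$, or lies outside $V_\nu$ for all large $\nu$.
The vectors of the first kind form a subspace, which we denote by $\lim V_\nu$.
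Since it has a finite basis, $\lim V_\nu\subseteq V_\nu$ for all large $\nu$.
We shall take finitely many such limits, passing to a subsequence each time.

Suppose that
$$
g_\nu(\x)=\sum_{l=1}^Mw_{l,\nu}G(B_{l,\nu}^T\x-\y_{l,\nu})\to f\quad\text{in }L^1.
$$
We may assume that, for each $l$, the integer matrices $B_{l,\nu}$ are either all singular or all invertible.
In the second case we call $l$ regular.

\emph{Step 1: clusters.}
For regular $l,l'$, let
$$
\Gamma_{l,l'}=\lim\big\{(\bm,\bm')\in\QQ^{2q}:B_{l,\nu}\bm=B_{l',\nu}\bm'\big\}.
$$
The subspace in braces is the graph of $B_{l',\nu}^{-1}B_{l,\nu}$.
So $\dim\Gamma_{l,l'}\le q$, with equality exactly when this matrix is eventually independent of $\nu$.
The latter condition is an equivalence relation on the regular indices. We call its classes clusters.
Choose a representative of each cluster $C$, and write $B_{C,\nu}$ and $\Gamma_{C,C'}$ for the objects attached to the representatives.
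After discarding finitely many $\nu$, we have $B_{l,\nu}=B_{C,\nu}R_l$ for $l\in C$, with fixed $R_l\in GL_q(\QQ)$.

Let $b_\nu(C,\bm)$ be the value of \eqref{eq:pm}, with the sum taken over $l\in C$, at the parameters of $g_\nu$.
By \eqref{eq:neuron}, this is the Fourier coefficient at $B_{C,\nu}\bm$ of the sum of the neurons in $C$, for every $\bm\in\QQ^q$.

\emph{Step 2: exceptional subspaces.}
Let $T_{j,\nu}$ be a list, indexed independently of $\nu$, of the following subspaces of $\QQ^q$: the ranges of the singular $B_{l,\nu}$, and the subspaces
$$
\{B_{C,\nu}\bm:(\bm,\bm')\in\Gamma_{C,C'}\text{ for some }\bm'\},\qquad C\ne C'.
$$
There are finitely many of them, and all are proper. Put
$$
T_\nu=\bigcup_jT_{j,\nu},\qquad T=\bigcup_j\lim T_{j,\nu},\qquad Y_C=\QQ^q\setminus\bigcup_j\lim B_{C,\nu}^{-1}T_{j,\nu}.
$$
Then $T$ is a finite union of proper subspaces, and $Y_C\neq\emptyset$.
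For large $\nu$ we have $B_{C,\nu}(\QQ^q\setminus Y_C)\subseteq T_\nu$.
Also, the singular neurons have their spectra in $T_\nu$.
Hence, for large $\nu$ and all $\bk\in\QQ^q\setminus T_\nu$,
\begin{equation}\label{eq:split}
\hat g_\nu(\bk)=\sum_Cb_\nu(C,B_{C,\nu}^{-1}\bk),\qquad B_{C,\nu}^{-1}\bk\in Y_C\ \text{ for every }C.
\end{equation}

\emph{Step 3: different clusters cannot cancel.}
Let $S_C$ and $\eta_C$ be given by Lemma~\ref{lem:division} for the cluster $C$ and the set $Y_C$. Put
$$
\Lambda_\nu=\max_C\max_{\bm\in S_C}|b_\nu(C,\bm)|,
$$
with $\Lambda_\nu=0$ if there are no clusters. Then
\begin{equation}\label{eq:dominate}
|b_\nu(C,\bm)|\le\eta_C(\bm)\Lambda_\nu,\qquad\bm\in Y_C.
\end{equation}
We claim that $\Lambda_\nu$ is bounded.
Fix $C$ and $\bm\in S_C$, and let $\bk_\nu=B_{C,\nu}\bm$.
Since $\bm\in Y_C$, we have $\bk_\nu\notin T_\nu$ for large $\nu$.
For $C'\ne C$, consider $\bm'_\nu=B_{C',\nu}^{-1}\bk_\nu$, which lies in $Y_{C'}$ for large $\nu$.
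If this sequence took some value $\bm'$ infinitely often, then $(\bm,\bm')\in\Gamma_{C,C'}$, and so $\bk_\nu\in T_\nu$, a contradiction.
Since $\eta_{C'}$ is summable, it follows that $\eta_{C'}(\bm'_\nu)\to0$.
Now \eqref{eq:split} and \eqref{eq:dominate} give
$$
|b_\nu(C,\bm)|\le\|g_\nu\|_1+o(1)\Lambda_\nu.
$$
Taking the maximum over the finitely many pairs $(C,\bm)$ proves the claim.

\emph{Step 4: conclusion.}
By \eqref{eq:split} and \eqref{eq:dominate}, for large $\nu$,
$$
\sum_{\bk\in\ZZ^q\setminus T_\nu}|\hat g_\nu(\bk)|\le\Lambda_\nu\sum_C\sum_{\bm\in Y_C}\eta_C(\bm),
$$
and the right hand side is bounded.
Each $\bk\notin T$ lies outside $T_\nu$ for large $\nu$, and $\hat g_\nu(\bk)\to\hat f(\bk)$.
Fatou's lemma yields \eqref{eq:wiener}.

Finally, the series in \eqref{eq:badf} converge uniformly \cite[Chapter~V, \S1]{Zy}, so that function is continuous.
Given finitely many proper subspaces, we can choose $\bk'\in\{2,3,\dots\}^{q-1}$ so that none of them contains the line $\{(t,\bk'):t\in\QQ\}$.
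This line meets their union in finitely many points.
The sum of $|\hat f|$ along the line diverges, because $\sum1/(k\log k)=\infty$.
So \eqref{eq:wiener} fails for every $T$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have determined how far the estimate of \cite{Mh} for periodic generalized translation networks can be improved by the choice of the activation function.
\begin{itemize}
\item For $d<q$, the optimal order is $M^{-\gamma(q-1)/(q(q-d))}$. It is governed by the covering of lattice points by subspaces, and differs from the Euclidean order.
\item For $d=q\ge2$, networks of a fixed size can be universal with an activation function of any finite smoothness, but not with an infinitely differentiable one.
\item For $d\ge2$, polynomial bounds on the matrices cost exactly one variable of the activation function. Any remaining gain over the exponent $\gamma/q$ requires matrices of deficient rank.
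\end{itemize}
Our activation functions are constructed to mark the limits of the model. We give no bound on the coefficients $w_j$, and no stable way of finding the parameters.

Several questions remain open.
We have not closed the logarithmic gap in Remark~\ref{rem:gap}, or found the dependence on $H$ between the orders $M^{-\gamma\theta_{d-1}}$ and $M^{-\gamma\theta_d}$.
The factor $\omega(n)$ in Theorem~\ref{thm:entire} is introduced by our construction, and we do not know whether it can be removed when $d<q$.
Nor do we know the least number of neurons in Theorem~\ref{thm:fixed}(a).

\section*{List of symbols}
\begin{tabular}{ll}
$\theta_r$ & the exponent $(q-1)/(q(q-r))$, \eqref{eq:theta}\\
$\|\cdot\|_{p,a}$ & largest $L^p$ norm of a derivative of order at most $a$\\
$\Pi_n$, $E_{p;n}$, $W_{p;\gamma}$ & trigonometric polynomials, degree of approximation, Sobolev class\\
$\N_M(G)$, $\N_{M,H}(G)$ & networks with $M$ neurons; those with matrix entries bounded by $H$\\
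$\N^*_M(G)$, $\N^*_{M,H}(G)$ & the same, with matrices of full rank\\
$\R_{M,r}$ & sums of $M$ functions with spectra in $r$-dimensional subspaces\\
$\Omega_n$ & the set of frequencies in Lemma~\ref{lem:evasive}\\
$F^\#(\bk)$ & real Fourier coefficient, Section~\ref{sec:lower}\\
$\Delta_\bh$ & central difference, Section~\ref{sec:upper}
\end{tabular}

\end{document}
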